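# Error amplification in nonconvex block-sparse compressed sensing with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much equality-constrained mixed $l_2/l_p$-minimization ($0<p\le1$) amplifies the Euclidean tail of a fixed signal and a fixed, unknown noise vector. Let the $M\times N$ measurement matrix be Gaussian, let the blocks have length $d$, and put $\Lambda=\ln(N/M)$. Assume $N\ge2M$ and $M\ge C(k+1/p)(d+\Lambda)$. With high probability, the error of every global minimizer is at most $K$ times the sum of the noise norm and the best $k$-block $l_2$ approximation error, where $K$ is polynomial in $1/p$. Earlier arguments give constants at least exponential in $1/p$. If $d\ge\ln\Lambda$, one can take $K=C\min\{p^{-1/2},(1+d/\Lambda)^{1/2}\}$, and we prove a matching lower bound whenever this minimum exceeds an absolute constant.

*Keywords:* Compressed sensing; Block-sparse signals; Mixed $l_2/l_p$-minimization; Instance optimality in probability; Gaussian measurements

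## 1. Introduction

Many signals in imaging and communications are concentrated on a few groups of coordinates. As in [1], we split $x\in\mathbb R^N$, $N=md$, into blocks $x[1],\dots,x[m]\in\mathbb R^d$ and put $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$. We write $x_k$ for the restriction of $x$ to its $k$ largest blocks. Given $y=\Phi x+\xi$ with $\Phi\in\mathbb R^{M\times N}$, one can estimate $x$ by a minimizer $x^*$ of

$$\min_z\|z\|_{2,p}^p\quad\text{subject to }\Phi z=y.\tag{1}$$

This program uses neither $k$ nor the size of the noise $\xi$.

Wang, Wang and Xu [2] extended the restricted $p$-isometry property of Chartrand and Staneva [3] to blocks. They showed that on the order of $kd+pk\ln(m/k)$ Gaussian measurements suffice for this property, and that for $\xi=0$ it gives

$$\|x^*-x\|_2\le C(p)\,k^{1/2-1/p}\|x-x_k\|_{2,p}.\tag{2}$$

They also tested signals whose block norms decay like $i^{-\alpha}$. Recovery improved as $p$ decreased, except at the smallest value of $p$, and they suggested local minimizers as the cause. The bound (2) cannot settle the matter, because for $\alpha p<1$ its right side grows like $m^{1/p-\alpha}$. This raises the question of whether the *global* minimizer deteriorates as $p\to0$, and whether the block length plays a part.

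The relevant guarantee is instance optimality in probability [4], in which the signal is fixed and its tail is measured in $l_2$. Wojtaszczyk [5] proved it for $p=d=1$ by means of a quotient property. Saab and Yılmaz [6] treated $p<1$ and $d=1$, with $M$ at least of order $k\ln(N/M)$ and $N\ge M\ln^2M$. Their bound also covers all noise vectors at once. Gao, Peng and Yue [7] carried the quotient property over to blocks. This method loses at least a constant factor in $\|\cdot\|_{2,p}^p$, which becomes a factor exponential in $1/p$ in the error. Sharper results on minimum-norm interpolation, such as [8,9], concern convex penalties.

Here we answer the question for fixed $x$ and $\xi$. Put

$$\Lambda=\ln\frac NM,\qquad \Theta=\min\Big\{\frac1{\sqrt p},\ \sqrt{1+\frac d\Lambda}\Big\},$$

and assume, for a large absolute constant $C_0$, that

$$N\ge2M,\qquad M\ge C_0\Big[k(d+p\Lambda)+\frac{d+\Lambda}p\Big].\tag{3}$$

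Apart from a term that does not involve $k$, this is the order of $M$ in [2]. Theorem 3.1 bounds the amplification of $\|x-x_k\|_2+\|\xi\|_2$ throughout this range. For $M\ge k\Lambda$ the bound is polynomial in $1/p$, even when $d=1$. If also $d\ge\ln\Lambda$, it is $O(\Theta)$. Theorem 3.2 shows that amplification of order $\Theta$ does occur once $\Theta$ is large. Thus, in this range, small $p$ is harmless for $d\lesssim\Lambda$ and costs a factor of order $p^{-1/2}$ for $d\gtrsim\Lambda/p$.

Such bounds require the optimal value of (1) to a relative accuracy of order $p$. We bound it from below by a union bound weighted by code lengths, a device familiar from [10], which we apply at all resolutions and then average. We bound it from above by explicit constructions. One of them is greedy least squares, related to sparse regression encoders [11] and to the greedy fitting of noise in [12]. The lower bound on the error also uses the singular value estimates of Szarek [13] and Wei [14].

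## 2. The cost of feasible signals

Throughout, $\Phi$ has independent $\mathcal N(0,1/M)$ entries, $k\ge0$ is an integer, and $x,\xi$ are fixed. We call $z$ feasible if $\Phi z=y$. An unmarked norm is Euclidean. For a set $I$ of blocks, $z_I$ and $\Phi_I$ are the restrictions to $I$. The orthogonal projection onto a subspace $H$ is $\Pi_H$. Let $S$ index the $k$ largest blocks of $x$, and put $\sigma=\|x_{S^c}\|+\|\xi\|$. The letters $C,c$ denote positive absolute constants, which may change from line to line and do not depend on $C_0$. We set

$$D=d+\Lambda,\quad \ell=\Lambda+\frac d2\ln\frac Dd,\quad \nu=\frac MD,\quad n=\frac M{d+p\ell},\quad \chi=1+\frac{\ln(D/d)}{d+p\Lambda}.$$

Then $\Lambda\le\ell\le\frac32\Lambda$, $\frac23\nu\le n\le\nu/p$ and $p\chi\le2$.

We use Gaussian concentration, Sudakov's minoration and two further standard facts [15,16].

- For $r\ge s$, the singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.
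- The projection of a uniform unit vector of $\mathbb R^r$ onto an $s$-dimensional subspace has norm at least $\frac12\sqrt{s/r}$, except with probability $e^{-cs}$.

Under (3) we have $\binom m{\lceil\nu\rceil}\le e^{4M}$. So with probability at least $1-e^{-M}$, all submatrices of $\lceil\nu\rceil$ blocks have norm at most $C$. Sorting the blocks of a vector and cutting them into groups of this size gives

$$\|w\|+\|\Phi w\|\le C\Big(\sqrt\nu\,\max_i\|w[i]\|+\frac{\|w\|_{2,1}}{\sqrt\nu}\Big)\quad\text{for all }w\in\mathbb R^N.\tag{4}$$

**Definition 2.1.** For $z\in\mathbb R^N$, let $A(z)=\{i\in S:\|z[i]-x[i]\|<\|z[i]\|\}$. The *reduced block norms* $a_i=a_i(z)$ are the block norms of $z-x_{A(z)}$. Thus $a_i=\min\{\|z[i]\|,\|z[i]-x[i]\|\}$ on $S$, and $a_i=\|z[i]\|$ off $S$.

The first lemma shows that a feasible vector far from $x$ is expensive.

**Lemma 2.1.** *Assume (3), and fix $R>0$ with $R\ge\|x_{S^c}\|$. With probability at least $1-2e^{-M}$, every feasible $z$ with $R\le\|z-x\|\le2R$ satisfies*

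$$\sum_ia_i^p\ge n\Big(\frac{e^{-C\chi}R}{\sqrt\nu}\Big)^p.\tag{5}$$

*If moreover $p\le1/2$, $\delta>0$, and at least $(1+\delta)M/d$ of the $a_i$ are at least $p^2R/\sqrt\nu$, then the right side may be multiplied by $1+\delta/3$.*

**Proof.** By scaling, let $R=1$. Let $G$ be $\Phi$ followed by the projection onto a fixed $(M-1)$-dimensional subspace orthogonal to $\xi$. Then $G(z-x)=0$ for every feasible $z$. Put $\theta=1-1/(4D)$ and $\vartheta=d(1-\theta)=d/(4D)$.

*Step 1: a codebook.* For integers $u\ge1$ and $j\le u$, fix a net of radius $e^{-u}\sqrt{d/M}$ for the ball of radius $e^{-j}/\sqrt\nu$ in $\mathbb R^d$, with at most $(3e^{u-j}\sqrt{D/d})^d$ points. A codeword consists of an integer $u\ge1$, a set $A\subset S$, a set $I$ of blocks, and, for each $i\in I$, an integer $j_i\le u$ and a point of the corresponding net. Let $q$ be $x_A-x$ plus the vector formed by these points. The length of the codeword is

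$$\mathcal L=\ln\frac1p+pu+\sum_{i\in I}\Big[\ell+d\ln3+d(u-j_i)+\ln\frac3\vartheta+\vartheta|j_i|\Big].$$

Since $\sum_{u\ge1}pe^{-pu}\le1$ and $\sum_{j\in\mathbb Z}e^{-\vartheta|j|}\le3/\vartheta$, the sum of $e^{-\mathcal L}$ over all codewords is at most $2^k(1+e^{-\Lambda})^m\le e^{2M}$.

For $q\ne0$, put $\hat q=q/\|q\|$ and $\zeta=1+|I|d/M$. Let $Y$ be the operator norm of $G(\mathrm{Id}-\hat q\hat q^T)$ on vectors supported in $I$. It is independent of $G\hat q$, and $\mathbb E(1+Y)^{M-1}\le(C\sqrt\zeta)^{M-1}$. Also $\mathbb P(\|G\hat q\|\le t)\le(Ct)^{M-1}$. Condition on $Y$ and sum over the codewords. With probability at least $1-e^{-M}$, all codewords with $q\ne0$ satisfy

$$\|G\hat q\|\ge c(1+Y)\zeta^{-1/2}e^{-\mathcal L/(M-1)},\tag{6}$$

where $c\le1$. From now on assume (4) and (6).

*Step 2: one inequality at each resolution.* Let $z$ be as in the statement, and write $a_i=e^{-u_i}/\sqrt\nu$ with $u_i\in(-\infty,\infty]$. For an integer $u\ge1$, quantize $z$ by the codeword with $A=A(z)$, $I=\{i:u_i<u\}$ and $j_i=\lfloor u_i\rfloor$. Then $z-x=q+w+w'$, where $w$ is the quantization error on $I$ and $w'=(z-x_A)_{I^c}$. By construction and (4), each of $\|w\|,\|w'\|,\|Gw'\|$ is at most

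$$\eta=Ce^{-u}(1+\mu)\sqrt\zeta,\qquad\mu=\frac1\nu\sum_{i\notin I}e^{u-u_i}.$$

If $\eta\le1/4$, then $q\neq0$ and $\langle q+w,\hat q\rangle\ge1-3\eta\ge1/4$. The identity

$$0=\langle q+w,\hat q\rangle G\hat q+G(\mathrm{Id}-\hat q\hat q^T)w+Gw'$$

then gives $\|G\hat q\|\le4\eta(1+Y)$. By (6), $4\eta\ge c\zeta^{-1/2}e^{-\mathcal L/(M-1)}$, and this is trivial if $\eta>1/4$. Taking logarithms,

$$(M-1)u\le\mathcal L+|I|d+M\mu+CM.\tag{7}$$

Let $u_i^\pm=\max\{\pm u_i,0\}$. Since $\sum a_i^2\le9$, we have $\sum u_i^-\le\frac12\sum e^{-2u_i}\le\frac92\nu$. Moreover,

$$d(u-j_i)+\vartheta|j_i|\le d(u-\theta u_i^+)+2d(1+u_i^-).$$

Put $\ell'=\ell+\ln(D/d)+7d$, so that $D\le\ell'\le CD$. Define $F=\sum_i\psi_i$ by

$$\psi_i(u)=\begin{cases}\ell'+d(u-\theta u_i^+),&u>u_i^+,\\ De^{u-u_i^+},&u\le u_i^+.\end{cases}$$

As $\ln(1/p)\le M$, inequality (7) gives $F(u)\ge(M-2)u-CM$ for integers $u\ge1$. The function $F$ is nondecreasing. Hence there is an absolute constant $u_0\ge1$ such that

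$$F(u)\ge(M-2)(u-u_0)_+\quad\text{for all real }u\ge0.\tag{8}$$

*Step 3: averaging.* If $p>1/2$, then $\psi_i(u_0+2)\le CDe^{-pu_i}$. So (8) gives $\sum e^{-pu_i}\ge c\nu\ge cn/2$, which implies (5).

Let $p\le1/2$, and put $\bar p=p/\theta$. Then $p\le\bar p\le\min\{0.6,\,p+p/D\}$. We integrate against $\bar p^2e^{-\bar pu}$, extending the integral of $d(u-\theta u_i^+)$ to all $u>\theta u_i^+$. This yields

$$\int_0^\infty\psi_i(u)\bar p^2e^{-\bar pu}du\le\Big(d+\bar p\ell'+\frac{\bar p^2D}{1-\bar p}\Big)e^{-pu_i^+}\le(1+Cp\chi)(d+p\ell)e^{-pu_i}.$$

The right side of (8) integrates to $(M-2)e^{-\bar pu_0}\ge Me^{-Cp}$, because $M\ge C_0/p$. This proves (5).

Under the additional hypothesis, $F$ grows with slope at least $(1+\delta)M$ beyond $u_*=u_0+2\ln(1/p)$. We may therefore add $\delta M(u-u_*)_+$ to the right side of (8). Its integral is $\delta Me^{-\bar pu_0}p^{2\bar p}\ge\frac\delta3Me^{-\bar pu_0}$. □

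We next construct feasible vectors whose cost matches (5). The first construction uses barely more than $M$ columns.

**Lemma 2.2.** *Let $N\ge2M$ and $M\ge Cd(k+1/p)$. Fix $w\in\mathbb R^M$ and a subspace $X\subset\mathbb R^N$ of codimension at most one. With probability at least $1-Ce^{-cM/\Theta^2}$, there is $h\in X$ with $\Phi h=w$ and $\|h\|\le C\Theta\|w\|$ that has at most $(1+p/4)M/d-k$ nonzero blocks outside $S$.*

**Proof.** By rotation and scaling, let $w$ be the first coordinate vector. Let $g/\sqrt M$ be the first row of $\Phi$, and let $\Phi'$ consist of the other rows. Put $s=\lfloor(1+p/4)M/d\rfloor$ and $j=s-k\ge M/(2d)$. For $J\subset S^c$ with $|J|=j$, let $V_J$ be the space of vectors in $X\cap\ker\Phi'$ supported in $S\cup J$. Let $W$ be the supremum of $\langle g,v\rangle$ over all unit vectors of all the $V_J$. It suffices to show that $W\ge c\sqrt M/\Theta$, since a maximizer $v$ gives the solution $h=\sqrt Mv/W$.

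Because $\dim V_J\ge sd-M\ge pM/8$, we have $\mathbb E_gW\ge c\sqrt{pM}$.

Suppose now that $\Lambda/D>p$. Given $\Phi'$, choose $J$ uniformly, and then $v$ uniformly on the unit sphere of $V_J$. Let $(J',v')$ be a conditionally independent copy. Since $j/(m-k)\le\frac54e^{-\Lambda}$ and $\Lambda\ge\ln2$,

$$\mathbb P(|J\cap J'|\ge0.9j)\le e^{0.33j}\big(\tfrac54e^{-\Lambda}\big)^{0.9j}\le e^{-j\Lambda/10}.$$

Outside this event, the vectors of $X$ supported in $J\setminus J'$ form a space of dimension at least $M/30$, orthogonal to $v'$. After averaging over $\Phi'$, the vector $v$ is uniform among the unit vectors of $X$ supported in $S\cup J$. Hence $\mathbb P(\|v-v'\|<c)\le2e^{-c'M\Lambda/D}$ for an absolute $c'>0$.

Take $\lceil e^{c'M\Lambda/(4D)}\rceil$ such samples. Except with probability $Ce^{-c'M\Lambda/(2D)}$, they are pairwise $c$-separated. Sudakov's minoration then gives $\mathbb E_gW\ge c\sqrt{M\Lambda/D}$.

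As $\Theta^{-2}=\max\{p,\Lambda/D\}$ and $W$ is $1$-Lipschitz in $g$, concentration completes the proof. □

**Lemma 2.3.** *Assume (3), and put $\tau=e^{C\chi}\Theta\sigma/\sqrt\nu$ for a suitable $C$. With probability at least $1-Ce^{-cpM}$, there is a feasible $z'$ with*

$$\|z'-x\|\le\tau\sqrt\nu,\qquad\|z'_{S^c}\|_{2,p}^p\le\frac{M-kd}{d+p\ell}\,\tau^p.\tag{9}$$

**Proof.** Put $M_0=M-kd\ge M/2$ and $w=\Phi x_{S^c}+\xi$. We have $\|w\|\le2\sigma$ except with probability $e^{-cM}$. Taking $z'=x_S+h$, it is enough to find $h$ with

$$\Phi h=w,\qquad\|h\|\le C\Theta\|w\|,\qquad\|h_{S^c}\|_{2,p}^p\le\frac{M_0}{d+p\ell}\Big(\frac{e^{C\chi}\Theta\|w\|}{\sqrt\nu}\Big)^p.\tag{10}$$

We will choose absolute constants $\gamma\le1$, $C_2$ and $C_1$, in this order.

Suppose first that $\Lambda<C_1d$. The restriction of $\Phi$ to $X=x_{S^c}^\perp$ is independent of $w$, so Lemma 2.2 applies. The number $j$ in its proof satisfies $\nu/2\le j\le(1+Cp)M_0/(d+p\ell)$. Since $\|h_{S^c}\|_{2,p}^p\le j^{1-p/2}\|h\|^p$, we obtain (10).

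Now let $\Lambda\ge C_1d$, and put $\lambda_*=\frac14\max\{p,d/\Lambda\}$. Let $P$ consist of the $\lfloor\gamma\lambda_*m\rfloor$ blocks of $S^c$ on which $x$ is smallest. In Steps 1–3 we solve (10) for a *fixed* unit vector $w$, using only blocks in $S\cup P$. The failure probability will be at most $Ce^{-c_*\lambda_*M}$, with $c_*$ independent of $\gamma,C_1,C_2$. Step 4 returns to the actual $w$.

*Step 1: greedy selection.* Put $M_t=M_0-td$ and $\lambda_t=M_t/M_0$. Let $T$ be the last $t$ with $\lambda_t\ge\lambda_*$. By (3), $\lambda_T\le2\lambda_*$ and $M_T\ge\frac{C_0}8\max\{D,d/p\}$. Set

$$y_0=\ell-C_2d-2\ln\Lambda,\qquad\kappa=y_0/d-10.$$

For large $C_1$, both $y_0$ and $d\kappa$ lie in $[\Lambda/2,3\Lambda/2]$.

Split $P$ into two parts $P_1,P_2$, each with at least $\gamma\lambda_*m/4$ blocks. We inspect the column blocks in $P_1$ one at a time and accept $T$ of them, $B_1,\dots,B_T$. Let $H_t$ be the orthogonal complement of the columns of $\Phi_S,B_1,\dots,B_t$, and put $r_t=\Pi_{H_t}w$. A candidate is accepted as $B_t$ if it gives $\|r_t\|\le e^{-y_0/M_t}\|r_{t-1}\|$. Since $\ln(M_{t-1}/M_t)\le d/M_t$, this ensures

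$$\|r_t\|\le\lambda_t^{\kappa+10}.\tag{11}$$

For a fresh candidate, $\|r_t\|^2/\|r_{t-1}\|^2$ has the law $\mathrm{Beta}(a,b)$ with $a=M_t/2$ and $b=d/2$. Thus $M_t\ln(\|r_{t-1}\|/\|r_t\|)$ has density

$$\frac{\Gamma(a+b)}{a\Gamma(a)\Gamma(b)}e^{-v}(1-e^{-v/a})^{b-1}\ge\frac{v^{b-1}e^{-v}}{2^{b+1}\Gamma(b)}\qquad(0<v\le a).$$

Integrating over $[y_0,y_0+1]$ shows that each candidate is accepted with conditional probability at least

$$C^{-d}(D/d)^{d/2}e^{-y_0}/\Lambda=(e^{C_2}/C)^d\Lambda e^{-\Lambda}.$$

We have $|P_1|\ge\gamma e^\Lambda M/(16\Lambda)$. For large $C_2$, the product of these two bounds is at least $8M$. By Chernoff's inequality, the required $T\le M$ acceptances occur except with probability $e^{-M}$.

*Step 2: back substitution.* Apply Lemma 2.2, with $k=0$, to the $M_T$-row matrix $\sqrt{M/M_T}\,\Pi_{H_T}\Phi_{P_2}$. Its ratio of columns to rows is at least $\gamma e^\Lambda/8\ge e^d$, so its parameter $\Theta$ is at most $\sqrt2$. Except with probability $Ce^{-cM_T}$, we get $h_{>T}$ supported on at most $(1+p)M_T/d$ blocks of $P_2$, with

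$$\Pi_{H_T}\Phi h_{>T}=r_T,\qquad\|h_{>T}\|^2\le C\|r_T\|^2/\lambda_T.$$

Write the polar decomposition $\Pi_{H_{t-1}}B_t=U_tW_t$, where $U_t$ has $d$ orthonormal columns. For a Gaussian block, the two polar factors and the component in $H_{t-1}^\perp$ are independent. Acceptance depends only on the orthonormal factor, so it does not change the laws of the other two. In particular, $\|W_t^{-1}\|^2\le4M/M_{t-1}$ for all $t$, except with probability $Ce^{-cM_T}$.

For $t=T,\dots,1$, define the coefficient $h_t$ of $B_t$ by

$$W_th_t=U_t^Tw-U_t^T\Phi h_{>t},$$

where $h_{>t}$ consists of $h_{t+1},\dots,h_T$ and $h_{>T}$. Put $Z_t=\|h_{>t}\|^2$. The entries of $U_t^T\Phi$ in these later blocks have not been used before. Hence $U_t^T\Phi h_{>t}=\sqrt{Z_t/M}\,g_t$ with independent standard Gaussian vectors $g_t\in\mathbb R^d$. It follows that

$$Z_{t-1}\le\Big(1+\frac{8\|g_t\|^2}{M_{t-1}}\Big)Z_t+\frac{16}{\lambda_{t-1}}\big(\|r_{t-1}\|^2-\|r_t\|^2\big).\tag{12}$$

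For $0\le v\le1/4$ we have $\mathbb Ee^{v(\|g_i\|^2-2d)}\le1$. So, except with probability $\sum_te^{-M_t/4}\le Ce^{-M_T/4}$,

$$\sum_{i\le t}\frac{\|g_i\|^2}{M_{i-1}}\le1+\sum_{i\le t}\frac{2d}{M_{i-1}}\le1+2\ln\frac1{\lambda_t}\quad\text{for all }t\le T.$$

The product of the first $t$ multipliers in (12) is therefore at most $e^8\lambda_t^{-16}$. Iterating (12), summing by parts and using (11), we find

$$Z_s\le C\Big[\lambda_s^{-17}\|r_s\|^2+\sum_{s<t\le T}(\lambda_t^{-17}-\lambda_{t-1}^{-17})\|r_t\|^2\Big]\le C\lambda_s^{2\kappa+1}\quad(0\le s\le T).\tag{13}$$

The vector $w-\Phi h_{>0}$ lies in the range of $\Phi_S$, and we define $h_S$ by $\Phi h_S=w-\Phi h_{>0}$. The components of the blocks in $P$ along this range are independent of $h_{>0}$. Except with probability $Ce^{-cM}$, we therefore have $\|\Phi h_S\|\le1+2\sqrt{Z_0}$ and $\|h_S\|\le2\|\Phi h_S\|$. So $h=h_S+h_{>0}$ satisfies $\Phi h=w$ and $\|h\|\le C$.

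*Step 3: the cost.* Give $h_t$ the weight $\lambda_{t-1}^{p\kappa}$, and each nonzero block of $h_{>T}$ the weight $\lambda_T^{p\kappa}$. Call these weights $\omega_i$. By Hölder's inequality,

$$\|h_{S^c}\|_{2,p}^p\le\Omega^{1-p/2}E^{p/2},\qquad\Omega=\sum\omega_i,\quad E=\sum\omega_i^{1-2/p}\|h[i]\|^2.$$

Let $n'=M_0/(d+pd\kappa)$, so that $pn'\ge1$ by (3). Comparison with an integral gives

$$\Omega\le1+n'\big[1+(p+2p\kappa)\lambda_T^{1+p\kappa}\big]\le(1+4p)n'.$$

Here we used $\kappa\lambda_T^{1+p\kappa}\le1$, which holds both when $\lambda_T\le d/(2\Lambda)$ and when $\lambda_T\le p/2$. Summation by parts and (13) give

$$E=Z_0+\sum_{t=1}^T\big(\lambda_t^{-(2-p)\kappa}-\lambda_{t-1}^{-(2-p)\kappa}\big)Z_t\le C+\frac{C\kappa d}{M_0}\sum_{t=1}^T\lambda_t^{p\kappa}\le C\frac{1+\kappa}{1+p\kappa}\le\frac{Cn'}\nu.$$

Thus $\|h_{S^c}\|_{2,p}^p\le n'(C/\sqrt\nu)^p$. Since $\ell-d\kappa\le Cd+2\ln(D/d)$, we have $n'\le(1+Cp\chi)M_0/(d+p\ell)$. This proves (10) for fixed $w$.

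*Step 4: dependence on the tail.* Let $Q=S^c\setminus P$, so that $\|x_P\|^2\le2\gamma\lambda_*\|x_Q\|^2$. The vector $w_0=\Phi x_Q+\xi$ is independent of $\Phi_{S\cup P}$, so Steps 1–3 apply to it. This finishes the proof if $x_P=0$.

Otherwise condition on $\Phi_{S\cup P}$. Then $w=w_0+\Phi x_P$ is a translate of a Gaussian vector with covariance $\|x_Q\|^2\mathrm{Id}/M$. By the Cauchy–Schwarz inequality, every Borel set $\mathcal B$ satisfies

$$\mathbb P(w\in\mathcal B)\le\mathbb P(w_0\in\mathcal B)^{1/2}\exp\frac{M\|\Phi x_P\|^2}{2\|x_Q\|^2}.$$

Let $\mathcal B$ be the set of targets for which (10) has no solution supported in $S\cup P$. Except with probability $e^{-cM}$, we have $\|\Phi x_P\|\le2\|x_P\|$, and the last factor is at most $e^{4\gamma\lambda_*M}$. Choose $\gamma\le c_*/16$ and average over $\Phi_{S\cup P}$. The failure probability is at most $Ce^{-c\lambda_*M}\le Ce^{-cpM}$. □

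## 3. Error bounds for Gaussian random matrices

Comparing Lemmas 2.1 and 2.3 gives the main result.

**Theorem 3.1.** *Let $0<p\le1$, let $\Phi$ have independent $\mathcal N(0,1/M)$ entries, and assume (3). Fix $x\in\mathbb R^N$ and $\xi\in\mathbb R^M$. With probability at least $1-Ce^{-cpM}$, every minimizer of (1) satisfies*

$$\|x^*-x\|_2\le C\,\Theta\,\Big(1+\frac\Lambda d\Big)^{\frac C{d+p\Lambda}}\Big(\frac NM\Big)^{\frac{3k}M}\big(\|x-x_k\|_2+\|\xi\|_2\big).\tag{14}$$

**Proof.** Take $z'$ and $\tau$ from Lemma 2.3.

We begin with a crude bound. Lemma 2.1 with $x=0$, $\xi=0$, $k=0$ and $R=1$ shows that $\|v\|_{2,p}^p\ge cn^{1-p/2}\|v\|^p$ for all $v\in\ker\Phi$. As $k\le3n/(2C_0)$, this implies $\|v_S\|_{2,p}^p\le\frac14\|v\|_{2,p}^p$. For $v=x^*-z'$, minimality gives

$$\|v\|_{2,p}^p\le2\|v_S\|_{2,p}^p+2\|z'_{S^c}\|_{2,p}^p,$$

so $\|v\|_{2,p}^p\le4n\tau^p$. Therefore $\|v\|\le C^{1/p}\sqrt n\,\tau$ and $\|x^*-x\|\le e^{C/p}\sigma$. This settles the case $\sigma=0$. For $\sigma>0$, a union bound lets us assume the conclusion of Lemma 2.1 for all $R=2^i\sigma$ with $0\le i\le C/p$.

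Put $h=x^*-x$, $h'=z'-x$ and $a_i=a_i(x^*)$. For $t\ge0$, the function $r\mapsto(r+t)^p-r^p$ is nonincreasing. For $i\in S$ we have $a_i\le\|x^*[i]\|$ and $a_i\le\|h[i]\|$, and hence

$$\|z'[i]\|^p-\|x^*[i]\|^p\le(2\|h[i]\|+\|h'[i]\|)^p-a_i^p.$$

Sum over $S$ and use $\|x^*\|_{2,p}\le\|z'\|_{2,p}$. By Hölder's inequality and $k^{1-p/2}\nu^{p/2}\le k+p\sqrt{k\nu}$,

$$\sum_ia_i^p\le(k+p\sqrt{k\nu})\Big(\frac{2\|h\|+\|h'\|}{\sqrt\nu}\Big)^p+(n-k')\tau^p,\qquad k'=\frac{kd}{d+p\ell}.\tag{15}$$

Note that $(k-k')/n=pk\ell/M$.

If $\|h\|\le\tau\sqrt\nu$, then (14) holds. Otherwise choose $R=2^i\sigma$ with $R\le\|h\|\le2R$, and write the right side of (5) as $ns^p$, where $s=e^{-C\chi}R/\sqrt\nu$. Since $2\|h\|+\|h'\|\le6R$ and $p\chi\le2$, the first term on the right of (15) is at most $\tilde ks^p$, where $\tilde k=k+Cp\chi\sqrt{kn}$. For large $C_0$ we have $\tilde k\le\min\{n/2,\,k+p\chi n\}$. Now (5) and (15) give

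$$\Big(\frac s\tau\Big)^p\le\frac{n-k'}{n-\tilde k}\le1+2p\chi+\frac{2pk\ell}M.$$

Thus $s\le\tau e^{2\chi+3k\Lambda/M}$, which yields (14). □

**Remark 3.1.** The factor $(N/M)^{3k/M}$ is at most $e^3$ when $M\ge k\Lambda$. The preceding factor is bounded when $d+p\Lambda\ge\ln\Lambda$. It is always at most $Cp^{-C/d}$, because $\ln(1+\Lambda/d)\le\ln(1/p)+p\Lambda/d$. So for $N\ge2M$ and $M\ge C_0(k+1/p)(d+\Lambda)$, the amplification is polynomial in $1/p$, and it is $O(\Theta)$ if $d\ge\ln\Lambda$. For $d=1$ and fixed $N/M$, it is bounded independently of $p$ throughout (3).

We now show that the factor $\Theta$ is necessary. The reason is that a small $p$ forces the minimizer to concentrate on a nearly square submatrix, which has many small singular values.

**Lemma 3.1** (Szarek [13]; Wei [14, Theorem 1.6]). *For $1\le l\le r$, the $l$th smallest singular value of an $r\times r$ standard Gaussian matrix is at most $Cl/\sqrt r$ with probability at least $1-e^{-cl}$.*

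**Theorem 3.2.** *For each $\beta\in(0,1]$ there are $\Theta_\beta,c_\beta>0$ with the following property. In the setting of Theorem 3.1, suppose that $\Theta\ge\Theta_\beta$ and*

$$\|x-x_{\lfloor2M/d\rfloor}\|_2+\|\xi\|_2\ge\beta\big(\|x-x_k\|_2+\|\xi\|_2\big).\tag{16}$$

*Then, with probability at least $1-Ce^{-cpM}$, every minimizer of (1) satisfies*

$$\|x^*-x\|_2\ge c_\beta\,\Theta\,\big(\|x-x_k\|_2+\|\xi\|_2\big).$$

**Proof.** We may assume $\sigma=1$. Since $\Theta$ is large, $p\le\Theta^{-2}$ and $\Lambda/d\le2\Theta^{-2}$ are small. Hence $\chi\le2$, $k\ell\le M$ and $n\le M/d\le2\nu$. We work on the events used in the proof of Theorem 3.1, which include (4).

*Step 1: nearly square submatrices.* Let $\delta\in[C_3\Theta^{-2},1/8]$ be a power of two, where $C_3$ is a large absolute constant. Fix a set $I$ of $\lceil(1+\delta)M/d\rceil$ blocks and a set $A\subset S$. The vector $w_{I,A}=\Phi x_{(I\cup A)^c}+\xi$ is independent of $\Phi_I$. Since $|I\cup A|\le2M/d$, condition (16) gives $\|w_{I,A}\|\ge c\beta$ except with probability $Ce^{-cM}$.

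Make $\Phi_I$ square by appending at most $2\delta M$ independent Gaussian rows. By Lemma 3.1, except with probability $e^{-c\delta M}$, its $\lceil3\delta M\rceil$ smallest singular values are at most $C\delta$. The span of the corresponding left singular vectors meets $\mathbb R^M\times\{0\}$ in dimension at least $\delta M$. So the $\lceil\delta M\rceil$ smallest eigenvalues of $\Phi_I\Phi_I^T$ are at most $(C\delta)^2$.

The span of their eigenvectors is uniformly distributed and independent of $w_{I,A}$. Projecting onto it, we obtain, except with probability $Ce^{-c\delta M}$,

$$\|w_{I,A}-\Phi h\|\ge c\beta\sqrt\delta-C\delta\|h\|\quad\text{for all }h\text{ supported in }I.\tag{17}$$

There are at most $e^{CM\Lambda/d}$ pairs $(I,A)$. For large $C_3$, inequality (17) therefore holds for all $\delta,I,A$ at once, except with probability $Ce^{-cpM}$.

*Step 2: a small error requires many blocks.* Suppose that $\varepsilon=\|x^*-x\|<c_\beta\Theta$, with $c_\beta\le1$. Then $\varepsilon\le\tau\sqrt\nu$, and (15) gives

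$$\sum_ia_i^p\le n\Big(\frac{C\Theta}{\sqrt\nu}\Big)^p\le C\nu^{1-p/2}.\tag{18}$$

Let $\delta$ be the largest power of two with $\delta\le1/8$ and $\varepsilon\sqrt\delta\le c_1\beta$. Here $c_1\le1$ is a small absolute constant, chosen so that the right side of (17) is at least $c\beta\sqrt\delta/2$ whenever $\|h\|\le\varepsilon$. By taking $c_\beta$ small and $\Theta_\beta$ large, we can make $L=\delta\Theta^2$ exceed any prescribed function of $\beta$. In particular, Step 1 applies.

Let $A=A(x^*)$ and $v=x^*-x_A$. Let $I$ index the $\lceil(1+\delta)M/d\rceil$ largest $a_i$, and write $\min_{i\in I}a_i=\rho/\sqrt\nu$. Feasibility gives $\Phi v_{I^c}=w_{I,A}-\Phi(x^*-x)_I$. By (17), (4) and (18),

$$c\beta\sqrt\delta\le\|\Phi v_{I^c}\|\le C(\rho+\rho^{1-p}).$$

As $p\le1/2$, it follows that $\rho\ge c\beta^2\delta$.

*Step 3: the extra blocks cost too much.* We claim that, for some $b_\beta>0$ depending only on $\beta$ and not on the choice of $c_\beta,\Theta_\beta$,

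$$\sum_ia_i^p\ge\Big(1+\frac\delta3\Big)n\Big(\frac{b_\beta}{\sqrt{\delta\nu}}\Big)^p.\tag{19}$$

If $\varepsilon\le1$, then $\delta\ge c\beta^2$, and (19) follows by summing over $I$ alone. If $\varepsilon>1$, then $c\beta\delta^{-1/2}\le\varepsilon\le\delta^{-1/2}$. Choose $R=2^i$ with $R\le\varepsilon\le2R$. Since $\delta\ge p$, we have $\rho\ge c\beta^2\delta^{3/2}R\ge p^2R$ for large $\Theta_\beta$. The second part of Lemma 2.1 now gives (19).

Combining (18) and (19), we get $\ln(1+\delta/3)\le p\ln(C\sqrt L/b_\beta)$. Since $p\le\Theta^{-2}$, this implies $L/4\le\ln(C\sqrt L/b_\beta)$. That is false for large $L$. □

**Remark 3.2.** Condition (16) holds with $\beta=1$ for every block $k$-sparse signal and every noise vector. Hence, under (3) with $M\ge k\Lambda$ and $\Theta$ above an absolute constant, the error is of order exactly $\Theta\|\xi\|_2$ with high probability for each such fixed pair.

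## 4. Signals with power-law decay

We return to the type of nearly block-sparse signal tested in [2].

**Corollary 4.1.** *Let the block norms of $x$ be $i^{-\alpha}$, $1\le i\le m$, in any order, with $\alpha>1/2$. Let $\xi=0$, $N\ge4M$, $d\ge\ln\Lambda$ and $M\ge2C_0(d+\Lambda)/p$. With probability at least $1-Ce^{-cpM}$, every minimizer of (1) satisfies*

$$\|x^*-x\|_2\le C_\alpha\,\Theta\Big(\frac M{d+\Lambda}\Big)^{1/2-\alpha}.$$

*If $\Theta$ exceeds a constant depending only on $\alpha$, the reverse inequality also holds, with a constant $c_\alpha>0$ in place of $C_\alpha$.*

**Proof.** Take $k=\lfloor M/(2C_0D)\rfloor\ge1$. Then (3) holds, $M\ge k\Lambda$, and $\|x-x_k\|$ is of order $(M/D)^{1/2-\alpha}$. Theorem 3.1 and Remark 3.1 give the upper bound. If $\Theta\ge\sqrt2$, then $D\le2d$. Since $m\ge4M/d$, condition (16) holds with $\beta$ depending only on $\alpha$, and Theorem 3.2 applies. □

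In particular, the rate does not change at $\alpha p=1$, where (2) begins to diverge. Our constants are not optimized, and the problem sizes in [2] are too small for (3), so we make no claim about those particular experiments.

## 5. Conclusion

For a fixed signal, fixed noise and Gaussian measurements satisfying (3) with $M\ge k\Lambda$, we showed that equality-constrained mixed $l_2/l_p$-minimization amplifies errors at most polynomially in $1/p$. For $d\ge\ln\Lambda$ the amplification is $O(\min\{p^{-1/2},(1+d/\Lambda)^{1/2}\})$, and this order is attained whenever it is large. For long blocks, deterioration at small $p$ is therefore a property of the global minimizer itself. We have not determined whether the extra factor in (14) is needed when $d+p\Lambda<\ln\Lambda$.

## References

[1] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (2009) 5302–5316.

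[2] Y. Wang, J. Wang, Z. Xu, Restricted p-isometry properties of nonconvex block-sparse compressed sensing, Signal Process. 104 (2014) 188–196.

[3] R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Probl. 24 (2008) 035020.

[4] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best k-term approximation, J. Amer. Math. Soc. 22 (2009) 211–231.

[5] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1–13.

[6] R. Saab, Ö. Yılmaz, Sparse recovery by non-convex optimization – instance optimality, Appl. Comput. Harmon. Anal. 29 (2010) 30–48.

[7] Y. Gao, J. Peng, S. Yue, Stability and robustness of the $l_2/l_q$-minimization for block sparse recovery, Signal Process. 137 (2017) 287–297.

[8] G. Wang, K. Donhauser, F. Yang, Tight bounds for minimum $l_1$-norm interpolation of noisy data, in: Proc. AISTATS, 2022.

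[9] G. Kur, P. Bizeul, Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity, arXiv:2603.28956, 2026.

[10] A.R. Barron, T.M. Cover, Minimum complexity density estimation, IEEE Trans. Inf. Theory 37 (1991) 1034–1054.

[11] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory 60 (2014) 3265–3278.

[12] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai, Harmless interpolation of noisy data in regression, IEEE J. Sel. Areas Inf. Theory 1 (2020) 67–83.

[13] S.J. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991) 131–149.

[14] F. Wei, Upper bound for intermediate singular values of random matrices, arXiv:1606.03931, 2016.

[15] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

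[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
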